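# On the Complexity of Ordinal Dimension: Total Orders from the Plane Are NP-Hard to Realize in $n^{1-\varepsilon}$ Euclidean Dimensions

Claude

*Autonomous unpublished manuscript*

**Abstract.** The *dimension* of a total order on the pairs of $n$ points is the least $d$ such that the points can be placed in $d$-dimensional space with their distances in exactly that order. Finding such a placement is the goal of nonmetric multidimensional scaling. Dimension one can be recognized in polynomial time, and $n$ dimensions always suffice.

We show that, for every fixed $\varepsilon>0$, it is NP-hard to distinguish orders of Euclidean dimension at most $2$ from orders of Euclidean dimension greater than $n^{1-\varepsilon}$. The orders are fully specified and have no ties. Neither the number $2$ (unless P = NP) nor the exponent $1$ can be improved. For $\ell_\infty$ we show that it is NP-hard to distinguish dimension at most $n^{\varepsilon}$ from dimension greater than $n^{1-\varepsilon}$, for total orders as well as for triangle orders.

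## 1 Introduction

Dissimilarity data is often trusted only for the order of its values. One then looks for a simple metric space whose distances come in the same order. With Euclidean space as the target, this is the nonmetric multidimensional scaling problem of Shepard [1] and Kruskal [2], whose aim is to use as few dimensions as possible. With a tree as the target, it is ordinal clustering. Kannan and Warnow [3] and Kearney, Hayward and Meijer [4] gave polynomial time algorithms for unweighted trees. Shah and Farach-Colton [5] proved the weighted case NP-hard, and stressed that this holds even when the order is fully specified.

Shah and Farach-Colton also observed that a total order can be realized on the line in polynomial time, when this is possible at all, and that dimension is the only obstacle in Euclidean space and in $\ell_\infty$. They asked for the lowest dimension that an order needs in these two spaces, and called it the dimensionality of the order.

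The extremal side of this question is well understood. Bilu and Linial [6] showed that $n$ dimensions suffice in both spaces, and that almost every order needs Euclidean dimension $\Omega(n)$. Almendra-Hernández and Martínez-Sandoval [7] lowered the Euclidean upper bound to $n-2$. Embeddings that may invert some comparisons are studied in [8, 9]. These results leave open what an algorithm can do with an order that does come from a space of low dimension.

The hardness results known to us for such dimension problems concern incomplete data. Realizing a partial set of comparisons on the line is NP-hard [10]. Under the Unique Games Conjecture it is hard to satisfy much more than half of a nearly satisfiable set of triplet comparisons [11]. For partially given numerical data, Saxe [12] proved hardness in each fixed dimension. Hardt, Meka, Raghavendra and Weitz [13] and Chawin and Haviv [14] proved constant rank gaps for matrix completion. Guruswami, Ren and Tang [15] obtained superconstant but subpolynomial rank gaps for matrix subspaces over finite fields, under assumptions stronger than P ≠ NP. In these problems the missing data hides the witness. A total order has nowhere to hide it: the reduction must write down the outcome of every comparison without knowing the witness.

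In this paper we settle the approximability of the dimension of a total order, up to a factor $n^{\varepsilon}$. Our main result (Theorem 2) is that it is NP-hard to tell an order realizable in the Euclidean plane from one that has no Euclidean realization in $n^{1-\varepsilon}$ dimensions. Suppose, then, that an algorithm is given the complete, error-free ranking of the distances among $n$ points in the plane. Unless P = NP, it cannot in polynomial time do substantially better than the $n$-dimensional construction that works for every order. The result concerns exact preservation of the order, and our instances use distances of widely different scales.

The proof has three parts.

1. An order does not constrain the values of the distances, but a bound on the dimension does. With a nearly linear number of points we force one distance to be exponentially smaller than another. This also lets a strict order simulate ties.
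2. We then force Pythagoras' theorem on chosen lengths, and so test linear inequalities between squared distances.
3. We encode Subset Sum in tiny perturbations of the angles of points on a circle. If there is no solution, a branching argument finds $n^{1-\varepsilon}$ nearly orthogonal vectors in any realization.

Several ingredients have precedents. The second part is a finite, quantitative relative of the work of von Neumann and Schoenberg on metric transforms [16]. Partition was encoded in rotation angles in [13]. Extracting solutions from a moment matrix of low rank is the idea behind Prony's method and flat extensions [17], and it is used for hardness in [15].

Section 2 gives definitions and the gadget that forces small distances. Section 3 gives the gadget for addition. In Section 4 we prove hardness for an auxiliary problem with ties, and in Section 5 we pass to total orders. Section 6 treats $\ell_\infty$, and Section 7 lists open problems.

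## 2 Preliminaries

Logarithms are to base 2, and we identify the plane with $\mathbb C$.

### 2.1 Realizability and Dimension

A *total order* on a set $V$ is a strict linear order $<$ on the unordered pairs of $V$. For a map $u$ from $V$ to a normed space and a pair $e=\{a,b\}$, write $|u(e)|$ for the distance between $u_a$ and $u_b$.

The map $u$ *realizes* the order if $e<e'$ implies $|u(e)|<|u(e')|$. It is a *weak realization* if it is injective and $e<e'$ implies $|u(e)|\le|u(e')|$. We write $\dim_2$ and $\dim_\infty$ for the least dimension of a realization in Euclidean space and in $\ell_\infty$. The *triangle order* induced by a total order keeps only the comparisons between pairs that share a point.

We use two standard facts about points $u_a\in\mathbb R^D$. Their matrix of squared distances has rank at most $D+2$. Also, if $\sum c_a=\sum c'_b=0$, then

$$\Big\langle \sum_a c_au_a,\ \sum_b c'_bu_b\Big\rangle=-\frac12\sum_{a,b}c_ac'_b\,|u_a-u_b|^2. \tag{1}$$

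### 2.2 Well-Separated Numbers and Funnels

Fix $D$, and put $s=2D+6$ and $\ell=\lceil\log s\rceil+1$. The *ruler* is the set of numbers $2s^2i+i^2$ for $1\le i\le s$. These are the well-separated numbers of [5]. Their differences are distinct, so they define a total order. The largest difference is less than $s$ times the smallest.

**Lemma 1.** *In a weak realization of the ruler in $\mathbb R^D$, the smallest squared distance is at most $1-1/(4\ell)$ times the largest.*

*Proof.* Let $d_1\le\dots\le d_K=M$ be the realized squared distances, listed in the order of the ruler, and let $\Delta$ be their matrix. Let $G_t$ be the adjacency matrix of the first $t$ pairs. Then

$$M\mathbf 1\mathbf 1^{\top}-\Delta=MI+\sum_{t<K}(d_{t+1}-d_t)G_t .$$

The left side has rank at most $D+3=s/2$. Let $\Pi$ be the orthogonal projection onto its kernel, so $\operatorname{tr}\Pi\ge s/2$.

The ones in a row of $G_t$ form at most two intervals, hence a disjoint union of at most $4\ell$ dyadic intervals. So $G_t=XY$, where $X$ is a 0–1 matrix with at most $4\ell$ ones per row, and $Y$ is the incidence matrix of dyadic intervals and points, with $\ell$ ones per column. Therefore $|\operatorname{tr}(\Pi G_t)|\le\|X\|_F\|Y\|_F\le2\ell s$. Multiplying the identity by $\Pi$ and taking traces gives $Ms/2\le 2\ell s(M-d_1)$. □

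A *funnel of depth $t$* consists of $8\ell t$ copies of the ruler, each smaller than the one before by the factor $s$. Its pairs are the pairs within a copy. They have distinct lengths, and every pair of a copy is shorter than every pair of the previous copy. A funnel has $O(tD\log D)$ points, and its lengths span a ratio of at most $s^{8\ell t}$. Since $(1-1/(4\ell))^{8\ell t}\le4^{-t}$, Lemma 1 gives the following.

**Lemma 2.** *If an injective map into $\mathbb R^D$ weakly preserves the order of the pairs of a funnel of depth $t$, then the image of the shortest pair is at most $2^{-t}$ times as long as the image of the longest.*

### 2.3 Blueprints

A *blueprint* is a finite set $V$ partitioned into *gadgets*, together with the following data.

* A total preorder $\preceq$ on the *internal* pairs, that is, the pairs lying within one gadget. It also compares internal pairs of different gadgets. We write $\prec$ for its strict part and $\sim$ for its ties.
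* A *sketch* $q:V\to\mathbb C$ with rational coordinates, injective on each gadget.

An *$\eta$-model* is a map $p:V\to\mathbb C$ such that, for internal pairs, $|p(e)|\le|p(e')|$ holds exactly when $e\preceq e'$, and

$$|(p_a-p_b)-(q_a-q_b)|\le\eta\,|q_a-q_b| .$$

A *$t$-image in $\mathbb R^D$* is an injective map $u:V\to\mathbb R^D$ such that

$$e\prec e'\ \Rightarrow\ |u(e)|\le|u(e')|,\qquad e\sim e'\ \Rightarrow\ |u(e)|\le(1+2^{-t})|u(e')| .$$

### 2.4 Subset Sum

We reduce from the following NP-complete problem [18].

**Problem:** Subset Sum.
**Input:** Positive integers $S_1,\dots,S_{N-1}$ and $S$, in binary.
**Question:** Is there a set $J\subseteq\{1,\dots,N-1\}$ with $\sum_{j\in J}S_j=S$?

We may assume that $N\ge3$ and that the input is sufficiently long.

## 3 A Gadget for Addition

Let $\beta$ be a large integer with $D\le2^{\beta/2}$, and put $W=2^{2\beta}$. Let $v,w\in[2^{-\beta},2^\beta]$ and $L\ge2^{10\beta}$. For $1\le k\le D$ put

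$$A_{k,0}=(kL)^2,\qquad A_{k,\pm}=(kL\pm w)^2 .$$

The *adder* with parameters $v,w,L$ consists of $2D+1$ gadgets. The first is the *row*, made of the $D+1$ rectangles $kL+\{0,w,iv,w+iv\}$ for $0\le k\le D$. The others are *crosses*, one for each $1\le k\le D$ and each sign. The cross $(k,\pm)$ has the four points $x_1,x_2,iy_1,iy_2$, where

$$x_1=\frac{kLw}{W}\mp\frac{W^2-w^2}{2W},\quad x_2=x_1\pm W,\quad y_1=\sqrt{A_{k,0}-x_1^2},\quad y_2=\sqrt{y_1^2+v^2}.$$

We call $\{x_1,x_2\}$ its *bar* and $\{iy_1,iy_2\}$ its *needle*. Since $x_2^2-x_1^2=A_{k,\pm}-A_{k,0}$, its other four squared distances are $A_{k,0}$, $A_{k,0}+v^2$, $A_{k,\pm}$ and $A_{k,\pm}+v^2$.

**Lemma 3.** *The internal pairs of an adder are of four kinds.*

1. *Pairs within a rectangle, of squared length $v^2$, $w^2$ or $v^2+w^2$.*
2. *Far pairs. For each $k$ their lengths are within $2^{\beta+1}$ of $kL$, and their squared lengths are*
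$$A_{k,-}<A_{k,-}+v^2<A_{k,0}<A_{k,0}+v^2<A_{k,+}<A_{k,+}+v^2 .$$
3. *Bars, of length $W$.*
4. *Needles, of length $(1+O(2^{-\beta}))\,v^2/(2kL)$. They get shorter as $k$ grows, and for equal $k$ the one with sign $+$ is shorter.*

*If $v$ and $w$ change by factors $1+O(\eta)$, for small $\eta$, then the difference vector of each internal pair changes by $O(\eta)$ times its length.*

*Proof.* The inequalities in (2) hold because $Lw$ is much larger than $v^2+w^2$. We have $kLw/W\ge2^{7\beta}$, which is much larger than $W$, and $x_1\le2^{1-\beta}kL$. So $y_1$ and $y_2$ are $(1+O(2^{-\beta}))kL$, and the needle has length $v^2/(y_1+y_2)$. Consecutive values of $k$ differ by a factor of at least $1+2^{-\beta/2}$. For equal $k$, the sign $+$ gives the smaller $x_1$ and hence the larger $y_1$ and $y_2$. This proves (4).

For the last claim, each of $x_1,x_2,y_1,y_2$ changes by a factor $1+O(\eta)$. The bar does not change, and the needle is covered by the formula $v^2/(y_1+y_2)$. The claim is clear for the row. □

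**Lemma 4.** *Let $u$ map an adder into $\mathbb R^D$. Let $\psi$ assign a number to each squared length named in (1) and (2) of Lemma 3, so that $|u(e)|^2$ is within $2^{-3\beta}$ of $\psi(X)$ whenever $e$ has squared length $X$. Suppose that the images of the bars have length at most $2^{4\beta}$, and those of the needles at most $2^{-7\beta}$. Then*

$$|\psi(v^2)+\psi(w^2)-\psi(v^2+w^2)|\le2^{-2\beta}.$$

*Proof.* Put $g(A)=\psi(A)-\psi(A+v^2)$. In the cross $(k,\pm)$, identity (1) gives

$$2\langle u_{x_2}-u_{x_1},\,u_{iy_2}-u_{iy_1}\rangle=g(A_{k,\pm})-g(A_{k,0})+O(2^{-3\beta}).$$

By Cauchy–Schwarz, $g(A_{k,\pm})-g(A_{k,0})=O(2^{-3\beta})$.

In the row, let $\delta_j=u_{jL}-u_{jL+w}-u_{jL+iv}+u_{jL+w+iv}$. Identity (1) gives

$$|\delta_j|^2=2\big(\psi(v^2)+\psi(w^2)-\psi(v^2+w^2)\big)+O(2^{-3\beta}),$$

$$\langle\delta_j,\delta_{j+k}\rangle=g(A_{k,+})+g(A_{k,-})-2g(A_{k,0})+O(2^{-3\beta})=O(2^{-3\beta}).$$

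The $D+1$ vectors $\delta_j$ lie in $\mathbb R^D$, so they satisfy a linear dependence. Take its inner product with a $\delta_j$ whose coefficient is largest in absolute value. This gives $|\delta_j|^2=O(D2^{-3\beta})=O(2^{-5\beta/2})$, and the lemma follows. □

## 4 NP-hardness in the Presence of Ties

Fix an integer $r\ge1$; implied constants may depend on $r$. For a Subset Sum instance of length $I$, put

$$m=(9I)^{r+1},\qquad D=m^r-1,\qquad \beta=3m^5,\qquad H=2^{4m},\qquad \alpha=H^{-N}.$$

Then $(9N)^{r+1}\le m$ and $S+\sum_jS_j<2^m$.

**Theorem 1.** *One can compute in polynomial time a blueprint with $O(m^{r+14})$ points such that the following hold. If the answer to Subset Sum is Yes, the blueprint has a $2^{-m}$-model. If the answer is No, it has no $m^{15}$-image in $\mathbb R^D$.*

For every $J\subseteq\{1,\dots,N-1\}$ we describe a placement $p^J$ of the same gadgets. The blueprint will record what these placements have in common.

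### 4.1 Construction

**The circle.** Let $e_1,\dots,e_{N-1}$ be the standard basis of $\mathbb Z^{N-1}$, and let $e_N=-(e_1+\dots+e_{N-1})$. Put $\sigma_j=e_1+\dots+e_j$, so that $\sigma_0=\sigma_N=0$. Let

$$F=\{k\sigma_j,\ ke_j:\ 0\le k\le4m,\ 1\le j\le N\}.$$

Write $tF$ for the set of sums of $t$ elements of $F$, with $0F=\{0\}$, and let $P=(r+1)F$. Then $|P|\le(9mN)^{r+1}\le m^{r+2}$, and vectors in $P$ have coordinates of absolute value at most $m^2$.

Define a linear function $\theta$ on $\mathbb Z^{N-1}$ by setting, for $j<N$,

$$\theta(e_j)=\alpha(H^j+S_j)\ \text{ if } j\in J,\qquad \theta(e_j)=\alpha H^j\ \text{ if } j\notin J .$$

The circle gadget consists of the centre $0$ and a point $e^{i\theta(a)}$ for each $a\in P$.

Let $d\neq0$ be an integer vector with coordinates of absolute value at most $4m^2$. Then $|\sum d_jH^j|\ge H/2$ and $|\sum_{j\in J}d_jS_j|\le4m^22^m$. Hence

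$$\theta(d)=(1+O(2^{-2m}))\,\alpha\sum_jd_jH^j,\qquad 2\alpha\le|\theta(d)|<1. \tag{2}$$

So all chords have length in $[\alpha,1)$. Two chords whose ends have index differences $d$ and $d'$ are compared by the sign of $\theta(d-d')\theta(d+d')$. By (2) this sign does not depend on $J$, and the chords are tied exactly when $d=\pm d'$.

**The tests.** For a finite set $A$ of complex numbers of modulus one, put

$$\pi_A(y)=\prod_{\lambda\in A}\frac{y-\lambda}2 .$$

Writing $\|\cdot\|_1$ for the sum of the absolute values of the coefficients, we have $\|\pi_A\|_1\le1$. Let

$$\Omega_j=\{e^{\pm i\alpha H^j},\,e^{\pm i\alpha(H^j+S_j)}\}\quad(j<N),\qquad \Omega_N=\{e^{\pm i\alpha(H+\dots+H^{N-1}+S)}\}.$$

The polynomial $Q_j=\pi_{\Omega_j}=\sum_kc_ky^k$ is real and has degree at most 4. Define the linear form

$$\Lambda_j(X_0,\dots,X_4)=\sum_{k,l}c_kc_lX_0-\frac12\sum_{k\ne l}c_kc_lX_{|k-l|}.$$

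Its coefficients do not depend on $J$ and have absolute value at most 1.

The *inputs* of test $j$ are $X_{j,0}=1$ and, for $1\le k\le4$, the squared length $X_{j,k}$ of the chord between the points indexed by $0$ and $ke_j$. On these inputs $\Lambda_j$ equals $|Q_j(e^{i\theta(e_j)})|^2$. This is zero for all $j<N$, and also for $j=N$ if $J$ is a solution.

Compute integers $n_{j,k}$ within 1 of $2^\beta$ times the coefficients of $\Lambda_j$. *Test $j$* is the inequality

$$\sum_{k=0}^4n_{j,k}X_{j,k}<6X_{j,0}. \tag{3}$$

It holds whenever $\Lambda_j$ vanishes on the inputs. By moving terms we write it as $\sum l_kX_{j,k}<\sum l'_kX_{j,k}$, with integers $0\le l_k,l'_k<2^{\beta+1}$.

**The adders.** We evaluate both sides of every test by additions. The inputs and all the sums obtained are called *registers*.

First obtain $2,4,\dots,2^{2\beta}$ from $1$ by doubling. Let $K_0$ be the power of two in $[32N,64N)$, and obtain $K_c=K_{c-1}+8$ for $1\le c\le2N$.

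Chain $2j-1$ starts from $K_{2j-1}$ and evaluates the left side of test $j$ by Horner's rule. In each of $\beta+1$ rounds it doubles its value. It then adds, one at a time, the inputs whose coefficients have a one in the current binary digit, starting from the most significant digit. In round $\beta+2$ it only doubles. Chain $2j$ does the same for the right side, starting from $K_{2j}$. Finally we add $2^{\beta+5}$ to the result of chain $2j-1$. The two *outputs* of test $j$ are then

$$2^{\beta+2}K_{2j}+2\sum_kl_kX_{j,k}\qquad\text{and}\qquad2^{\beta+2}K_{2j}+2\sum_kl'_kX_{j,k}.$$

The registers of chain $c$ in round $\rho$ lie in the interval $[2^\rho K_c,\,2^\rho(K_c+5))$, where round $0$ is the starting value. Since $K_0<K_c<2K_0-5$, these intervals are disjoint and contain no power of two. The two outputs of a test share an interval with no other register. In every other interval the registers increase in order of creation. So the order of the registers does not depend on $J$, except possibly for the two outputs of test $N$.

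All registers lie in $[2^{-2\beta},2^{2\beta}]$, and there are $O(N\beta)\le m^6$ additions. For the $g$-th addition $X+Y$, we include an adder with $v=\sqrt X$, $w=\sqrt Y$ and $L=L_g=2^{gm^7}$.

**The funnel and the ladder.** We include a funnel of depth $7\beta$ whose longest pair has length $\alpha/2$, with each ruler as a gadget. Its lengths exceed $2^{-m^6}$. We also include the *ladder*, which has a gadget $\{0,2^i,2^{i+1}\}$ for each $0\le i<m^{14}$.

**The preorder.** Leaving the ladder aside, the internal pairs fall into the following groups, from shortest to longest:

1. needles;
2. funnel pairs;
3. chords, and rectangle sides equal to chords;
4. radii, and rectangle pairs of length at least 1;
5. bars;
6. far pairs.

The needles of adder $g$ have length within a factor $2^{3\beta}$ of $1/L_g$, and its far pairs have length in $(L_g/2,\,2DL_g)$. So different adders use disjoint ranges, and Lemma 3 orders these pairs within each adder. Chords and registers were ordered above.

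A ladder pair has length $2^i$. Its square is a power of two, so its place among the registers and bars is known. Also $2^i$ is either at most $L_g/2$ or a multiple of $L_g$, so Lemma 3 gives its place among the far pairs. The length $2^{m^{14}}$ is the largest of all.

Thus every comparison of internal pairs can be computed and is the same for all $J$, except for the comparison of the two outputs of test $N$. There we declare the left output to be strictly smaller. This defines $\preceq$.

The sketch $q$ is a rational approximation of $p^\emptyset$ in which every internal difference vector has relative error at most $2^{-2m}$. Polynomially many bits suffice. The number of points is $O(m^{r+2}+m^6D+m^{14})$.

Lemmas 5 and 8 below complete the proof of Theorem 1.

### 4.2 Solutions Give Models

**Lemma 5.** *If $J$ is a solution, then $p^J$ is a $2^{-m}$-model.*

*Proof.* All tests hold, so $p^J$ induces $\preceq$. By (2) and the formula

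$$e^{i\theta(a)}-e^{i\theta(a')}=2i\sin\big(\theta(a-a')/2\big)\,e^{i\theta(a+a')/2},$$

the difference vectors of the circle in $p^J$ and $p^\emptyset$ agree up to relative error $O(2^{-2m})$. Registers are nonnegative combinations of inputs, so they agree to the same relative error. By Lemma 3, so do the difference vectors of the adders. The funnel and the ladder do not depend on $J$. □

### 4.3 Images Give Solutions

Let $u$ be an $m^{15}$-image in $\mathbb R^D$. For $a\in P$, write $u_a$ for the image of the circle point indexed by $a$. Translate and scale so that the image of the centre is the origin and $|u_0|=1$.

Consider Laurent polynomials $f=\sum_{a\in P}f_az^a$ with complex coefficients. To $f$ we associate the vector $\sum f_au_a\in\mathbb C^D$. We write $\|f\|$ and $\langle f,g\rangle$ for the Hermitian norm and inner product of the associated vectors. Put $\xi=2^{-m^5}$.

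**Lemma 6.** *If $f,g,z^cf,z^cg$ are supported on $P$, then*

$$|\langle z^cf,z^cg\rangle-\langle f,g\rangle|\le\xi^2\|f\|_1\|g\|_1. \tag{4}$$

*Moreover, $\|Q_j(z^{e_j})\|\le\xi$ for $1\le j\le N$.*

*Proof.* Apply the triangle inequality along the ladder. By induction, the pairs tied with the ladder length $2^i$ have images of length at most $2\cdot3^i$. So the images of the bars have length at most $2^{4\beta}$, and those of all internal pairs have length at most $4^{m^{14}}$. Consequently the squared lengths of the images of tied pairs differ by at most $3\cdot2^{-m^{15}}16^{m^{14}}\le2^{-3\beta}$.

For each tie class, let $\psi$ be the squared length of the image of one representative. We choose the representative radius so that $\psi(1)=1$. All radii are tied, and so are all chords with the same index difference. Hence $\langle u_a,u_{a'}\rangle$ depends only on $a-a'$, up to an error $O(2^{-3\beta})$. This proves (4).

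Needles precede the funnel pairs, and these precede the radii. By Lemma 2 the images of the needles have length at most $2^{-7\beta}$. So Lemma 4 applies to every adder.

Each register is, by construction, a sum of some number $c$ of inputs, counted with multiplicity. By induction, its $\psi$-value is within $(c-1)2^{-2\beta}$ of the sum of their $\psi$-values. For an output, $c=O(N2^\beta)$, so the error is below $1/10$. The left output of each test precedes the right one. By (3), therefore,

$$\sum_kn_{j,k}\psi(X_{j,k})\le7 .$$

Chords precede radii, so $0\le\psi(X_{j,k})\le1$. It follows that

$$\Lambda_j(\psi(X_{j,0}),\dots,\psi(X_{j,4}))\le12\cdot2^{-\beta}.$$

Expanding $\|Q_j(z^{e_j})\|^2$ shows that it equals the left side up to $O(2^{-3\beta})$. So it is at most $\xi^2$. □

We shall use (4) mostly in the following form. If $\|f\|_1\le1$, and $f$ and $z^cf$ are supported on $P$, then

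$$\|z^cf\|\le\|f\|+\xi. \tag{5}$$

From now on, assume that the answer to Subset Sum is No. Let $Z_0=\{1\}$, and let $Z_j=Z_{j-1}\Omega_j$ be the set of products. Every element of these sets is $e^{i\alpha k}$ for an integer $k$ with $|\alpha k|<1/2$. So distinct elements are at distance at least $\alpha/2$.

We claim that $1\notin Z_N$. Otherwise, for some signs and some $S'_j\in\{0,S_j\}$,

$$\sum_{j<N}\pm(H^j+S'_j)=\sum_{j<N}H^j+S .$$

Since $H>2^{m+1}$, all the signs are $+$. Then $\sum S'_j=S$, which is a solution.

Put $y_j=z^{\sigma_j}$, so that $y_0=y_N=1$ and $y_j=y_{j-1}z^{e_j}$. Put $B=\alpha^{-5m}$ and $E_t=(3N)^t$.

The next lemma is the heart of the proof. Think of $f$ as an approximate eigenvector for multiplication by $y_i$. As $j$ grows, we follow the eigenvalues of $y_j$ that occur in $f$. If there were always few of them, we would reach the eigenvalue $1$ at $j=N$, which is impossible. So at some point $f$ splits into $m$ approximate eigenvectors, and we repeat the argument on each of them.

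**Lemma 7.** *Let $0\le t\le r$, and let $f$ be supported on $(r-t)F$ with $\|f\|_1\le1$. Suppose that for some $0\le i<N$, $\lambda\in Z_i$ and $\gamma\ge\xi$,*

$$\|\pi_{\{\lambda\}}(y_i)f\|\le\gamma,\qquad\|f\|\ge B^{E_t}\gamma .$$

*Then there are $m^t$ polynomials $h$, supported on $tF$ and with $\|h\|_1\le1$, such that $\|hf\|\ge B\gamma$ for each of them, and*

$$|\langle hf,h'f\rangle|\le m^{-r}\,\|hf\|\,\|h'f\|$$

*for any two of them.*

*Proof.* We use induction on $t$. For $t=0$ take $h=1$.

Let $t\ge1$ and $E=E_{t-1}$. For $j=i,i+1,\dots$ we try to find a set $A_j\subseteq Z_j$ with

$$|A_j|\le m,\qquad\|\pi_{A_j}(y_j)f\|\le\gamma_j:=B^{(j-i)(E+2)}\gamma. \tag{6}$$

Start with $A_i=\{\lambda\}$. Suppose that $A_{j-1}$ has been found, where $j\le N$. Let $A=A_{j-1}\Omega_j$, so that $A\subseteq Z_j$ and $|A|\le4m$.

*Advancing.* Let $Y$ and $Y'$ be indeterminates. Divide $\pi_A(YY')$ by $\pi_{A_{j-1}}(Y)$, and divide the remainder by $Q_j(Y')$. The final remainder has degree below $|A_{j-1}|$ in $Y$ and below $|\Omega_j|$ in $Y'$. It vanishes on $A_{j-1}\times\Omega_j$, so it is zero. Thus

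$$\pi_A(YY')=h_1\,\pi_{A_{j-1}}(Y)+h_2\,Q_j(Y'),$$

where both products have degree at most $4m$ in each variable. Taking the quotient by one factor $(Y-\nu)/2$ multiplies $\|\cdot\|_1$ by at most $8m$, and likewise for $Y'$. Hence $\|h_1\|_1,\|h_2\|_1\le2(8m)^{m+4}$.

Substitute $Y=y_{j-1}$ and $Y'=z^{e_j}$, and multiply by $f$. Expand $h_1$ and $h_2f$ into monomials. Every resulting term is a multiple of a shift of $\pi_{A_{j-1}}(y_{j-1})f$ or of $Q_j(z^{e_j})$, and is supported on $(r-t+2)F\subseteq P$. By (5), (6) and Lemma 6,

$$\|\pi_A(y_j)f\|\le\|h_1\|_1(\gamma_{j-1}+\xi)+2\xi\|h_2\|_1\le B\gamma_{j-1}=:\gamma'. \tag{7}$$

*The case $j=N$ cannot occur.* In that case $y_j=1$ and $1\notin A$, so $|\pi_A(1)|\ge(\alpha/4)^{4m}\ge1/B$. Then (7) gives

$$\|f\|\le B^2\gamma_{N-1}<B^{N(E+2)}\gamma\le B^{E_t}\gamma,$$

contrary to the hypothesis.

*Pruning.* So $j<N$. For $\nu\in A$ put $f_\nu=\pi_{A\setminus\{\nu\}}(y_j)f$, and call $\nu$ *heavy* if $\|f_\nu\|\ge B^E\gamma'$. Suppose that fewer than $m$ elements are heavy, and let $A_j$ be the set of them. If $A_j=A$, then (6) follows from (7). Otherwise, Lagrange interpolation on $A$ gives

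$$\pi_{A_j}=\sum_{\nu\in A\setminus A_j}\frac{\pi_{A\setminus\{\nu\}}}{\pi_{A\setminus(A_j\cup\{\nu\})}(\nu)} .$$

The absolute values of the coefficients in this combination add up to at most $4m(4/\alpha)^{4m}\le B$. Hence $\|\pi_{A_j}(y_j)f\|\le B^{E+1}\gamma'=\gamma_j$, and (6) holds again.

*Branching.* Since $j=N$ is never reached, at some $j<N$ there are at least $m$ heavy elements. Fix $m$ of them. For each such $\nu$, the polynomial $f_\nu$ is supported on $(r-t+1)F$ and has $\|f_\nu\|_1\le1$. By (7) it satisfies the hypothesis of the lemma with $t-1,j,\nu,\gamma'$ in place of $t,i,\lambda,\gamma$. Induction gives $m^{t-1}$ polynomials $h$ for each $\nu$, and we take the $m^t$ products $h\,\pi_{A\setminus\{\nu\}}(y_j)$.

It remains only to bound $\langle g,g'\rangle$ for $g=hf_\nu$ and $g'=h'f_{\nu'}$ with $\nu\ne\nu'$. We have $\|g\|,\|g'\|\ge B\gamma'$. By (5) and (7),

$$\|y_jg-\nu g\|=2\|h\,\pi_A(y_j)f\|\le2(\gamma'+\xi)\le\frac4B\|g\|,$$

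and similarly for $g'$. The polynomials $y_jg$ and $y_jg'$ are supported on $P$. By (4), $\langle y_jg,y_jg'\rangle$ is within $\xi^2\le\|g\|\|g'\|/B^2$ of $\langle g,g'\rangle$. Therefore

$$|1-\nu\overline{\nu'}|\,|\langle g,g'\rangle|\le\frac9B\|g\|\|g'\| .$$

Since $|\nu-\nu'|\ge\alpha/2$ and $18/(\alpha B)\le m^{-r}$, the required bound follows. □

**Lemma 8.** *If the answer to Subset Sum is No, the blueprint has no $m^{15}$-image in $\mathbb R^D$.*

*Proof.* Given an image, apply Lemma 7 with $t=r$, $f=1$, $i=0$, $\lambda=1$ and $\gamma=\xi$. The hypothesis holds because $\pi_{\{1\}}(y_0)=0$, $\|1\|=1$ and $B^{E_r}\le2^{20m^3N}\le1/\xi$. We obtain $m^r$ nonzero vectors in $\mathbb C^D$. After normalization their Gram matrix is strictly diagonally dominant, so they are linearly independent. But $D<m^r$. □

## 5 NP-hardness of Euclidean Ordinal Dimension

A blueprint has ties, and it says nothing about pairs whose ends lie in different gadgets. We now remove both defects. The sketch is what allows us to do so without knowing a model.

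**Lemma 9.** *Given a blueprint on $V$, and integers $D$ and $t$ in unary with $D$ sufficiently large, one can compute in polynomial time a total order on $n=O(|V|+tD\log D)$ points such that the following hold.*

1. *If the blueprint has an $\eta$-model with $\eta\le n^{-11}$, then the order is realizable in the plane.*
2. *If the order has a weak realization in $\mathbb R^D$, then the blueprint has a $t$-image in $\mathbb R^D$.*

*Proof.* Add to the blueprint a new funnel of depth $t+2$, scaled so that its pairs are shorter than half the shortest internal pair of the sketch. Put its pairs first in $\preceq$, in their own order. A model $p$ extends to the funnel by $p=q$. Let $n$ be four times the number of points now present, and let $\kappa=n^{-10}$.

Twice below we make independent random choices from sets of polynomial size. Each time there are at most $n^4$ bad events. Each event has probability $O(n^{-5})$, depends on at most four choices, and can be decided in rational arithmetic. So the method of conditional expectations avoids all of them in deterministic polynomial time.

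*Separating the gadgets.* Number the gadgets. For gadget $g$ choose a rotation $R_g=(1+i\tau_g)/(1-i\tau_g)$, with $\tau_g\in\{\kappa,2\kappa,\dots,1\}$. We require the following whenever $a,a'$ lie in gadget $g$, and $b,b'$ lie in a gadget $h\ne g$, and $(a,b)\ne(a',b')$:

$$\big|\operatorname{Re}\big(R_h(q_b-q_{b'})-R_g(q_a-q_{a'})\big)\big|\ge\kappa\max(|q_a-q_{a'}|,|q_b-q_{b'}|). \tag{8}$$

Once the rotation of the shorter vector is fixed, failure confines the cosine of the angle of the longer one to an interval of length $2\kappa$. This has probability $O(\sqrt\kappa)$.

Given a model $p$, place each point $a$ of gadget $g$ at $\hat p_a=R_gp_a+2^gT$, for a large real $T$. For $b$ in a gadget $h>g$, as $T\to\infty$,

$$|\hat p_a-\hat p_b|=(2^h-2^g)T+\operatorname{Re}(R_hp_b-R_gp_a)+o(1).$$

The numbers $2^h-2^g$ are distinct. By (8), replacing $p$ by $q$ does not change the order of the second terms for fixed $g$ and $h$. So for large $T$ the non-internal pairs are longer than the internal ones, have distinct lengths, and come in an order that we can compute from $q$. Extend $\preceq$ to all pairs in this way.

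From $q$ we also compute rational vectors $d_{ab}=-d_{ba}$ that are within $O(n^{-11})$ of the unit vector in the direction of $\hat p_a-\hat p_b$. For an internal pair we approximate the direction of $R_g(q_a-q_b)$. For the other pairs we take $\pm1$.

*Breaking the ties.* Replace each point $a$ by four *siblings* $a^0,\dots,a^3$. Give $a^k$ an offset $o_{a,k}=i^k+\omega_{a,k}$, where $\omega_{a,k}$ is chosen from the grid of mesh $\kappa$ in the square $[-1/20,1/20]^2$. For $a\ne b$, the pair $\{a^k,b^l\}$ has *parent* $\{a,b\}$ and *slope* $\langle d_{ab},\,o_{a,k}-o_{b,l}\rangle$.

We require that any two slopes differ by at least $\kappa$, and that the distances $|o_{a,k}-o_{a,l}|$ of all sibling pairs be distinct. Of two different pairs, the first has an end that is not in the second. A failure confines the offset of that end to a strip of width $O(\kappa)$ or to a circle. This has probability $O(\kappa)$.

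We can now define the total order. The sibling pairs come first, ordered by $|o_{a,k}-o_{a,l}|$. The other pairs are ordered by their parents, and by slope when the parents are tied or equal.

*Proof of (1).* Place $a^k$ at $\hat p_a+\tau o_{a,k}$. As $\tau\to0$, sibling pairs have length $\tau|o_{a,k}-o_{a,l}|$. Every other pair has length

$$|\hat p_a-\hat p_b|+\tau\,\big(\text{slope}+O(n^{-11})\big)+o(\tau).$$

So for small $\tau>0$ this placement realizes the order.

*Proof of (2).* Given a weak realization, let $u_a$ be the image of $a^0$. Then $u$ is injective, and $e\prec e'$ implies $|u(e)|\le|u(e')|$.

Let $e\sim e'$ be internal pairs of the original blueprint. For any $a\ne b$, some $k$ has $\langle d_{ab},2i^k\rangle>1$. Then $\{a^k,b^{k+2}\}$ has positive slope and $\{a^{k+2},b^k\}$ has negative slope, with superscripts taken modulo 4. Hence some pair with parent $e$ precedes some pair with parent $e'$.

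Let $\mu$ be the largest distance between the images of two siblings. The triangle inequality gives $|u(e)|\le|u(e')|+4\mu$. Sibling pairs precede the pairs of the new funnel, and these precede $e'$. By Lemma 2, $\mu\le2^{-t-2}|u(e')|$. So $u$ is a $t$-image. □

**Theorem 2.** *For every fixed $\varepsilon>0$, it is NP-hard to distinguish the following two cases for a total order on $n$ points.*

* *The order is realizable in the Euclidean plane.*
* *The order has no realization, and indeed no weak realization, in a Euclidean space of dimension at most $n^{1-\varepsilon}$.*

*Proof.* Choose $r$ with $16/(r+16)<\varepsilon$. Apply Lemma 9, with $t=m^{15}$, to the blueprint of Theorem 1. For long inputs we get $n\le m^{r+16}$ and $2^{-m}\le n^{-11}$. If the answer to Subset Sum is Yes, the order is realizable in the plane. If it is No, every weak realization has dimension at least $m^r\ge n^{r/(r+16)}>n^{1-\varepsilon}$. □

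In particular, deciding whether $\dim_2\le d$ is NP-hard for every fixed $d\ge2$. Also, a realization with rational coordinates can be checked in polynomial time. So unless P = NP, no polynomial time algorithm realizes every total order that comes from the plane in $n^{1-\varepsilon}$ Euclidean dimensions.

## 6 Ordinal Dimension in $\ell_\infty$

For $\ell_\infty$ a much shorter argument gives the same approximation threshold, though with a weaker promise in the Yes case. It combines the pigeonhole bound of Bilu and Linial [6, Lemma 2] with the graph product method that Chalermsook, Laekhanukit and Nanongkai [19] used for poset dimension.

We need two published facts. For every $\delta>0$, it is NP-hard to distinguish $N$-vertex graphs with chromatic number $\chi\le N^\delta$ from those with $\chi\ge N^{1-\delta}$ (Zuckerman [20]). The fractional chromatic number satisfies $\chi_f\ge\chi/(1+\ln N)$ (Lovász [21]).

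**Theorem 3.** *For every fixed $0<\varepsilon<1/2$, it is NP-hard to distinguish total orders on $n$ points with $\dim_\infty\le n^\varepsilon$ from those with $\dim_\infty>n^{1-\varepsilon}$. The same holds for triangle orders.*

*Proof.* Put $\delta=\varepsilon/3$ and $k=\lceil6/\varepsilon\rceil$, and let $G$ be a graph on $N$ vertices. In the lexicographic power $G^k$, two $k$-tuples are adjacent if they are adjacent in $G$ at the first position where they differ.

Take two points $x_u,y_u$ for each vertex $u$ of $G^k$, so that $n=2N^k$. Call $\{x_u,y_v\}$ *long* if $u$ and $v$ are equal or non-adjacent. Number the points $1,\dots,n$, and give point $a$ the weight $w_a=(2n^2a+a^2)/(12n^3)\le1/4$. Pairs have distinct weight sums. Order the pairs by

$$d(a,b)=\begin{cases}2+w_a+w_b&\text{if }\{a,b\}\text{ is long},\\1+w_a+w_b&\text{otherwise.}\end{cases}$$

*Upper bound.* Fix a proper colouring of $G$ with $\chi$ colours. We cover the long pairs by bicliques $X\times Y$ that consist of long pairs only.

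* For each sequence of $k$ colours, take all $x_u$ and all $y_v$ whose tuples have that colour sequence.
* For each $i\le k$, each sequence of $i-1$ colours, and each ordered pair $(g,g')$ of distinct non-adjacent vertices, take the $x_u$ and $y_v$ whose tuples begin with those colours and have $u_i=g$ and $v_i=g'$.

There are at most $(k+1)N^2\chi^k$ bicliques. For each one, use a coordinate equal to $1+w_a$ on $X$, to $-(1+w_a)$ on $Y$, and to $0$ elsewhere. For each bit of the binary names of the points, use a coordinate equal to $\pm(1/2+w_a)$ according to that bit. The resulting $\ell_\infty$ distance is exactly $d$. If $\chi\le N^\delta$, the number of coordinates is at most $n^\varepsilon$ for large $N$.

*Lower bound.* Take a realization of the induced triangle order in $\ell_\infty^D$. Colour $u$ by a coordinate in which $x_u-y_u$ attains its norm, together with the sign there. If $u$ and $v$ get the same colour, then looking at that coordinate shows that

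$$\|x_u-y_u\|+\|x_v-y_v\|\le\|x_u-y_v\|+\|x_v-y_u\| .$$

For adjacent $u$ and $v$ this contradicts the comparisons $\{x_u,y_v\}<\{x_u,y_u\}$ and $\{x_v,y_u\}<\{x_v,y_v\}$. So $2D\ge\chi(G^k)$.

By linear programming duality, $G$ has nonnegative vertex weights of total $\chi_f(G)$ under which every independent set weighs at most 1. By induction on $k$, every independent set of $G^k$ weighs at most 1 under the product weights. Hence $\chi(G^k)\ge\chi_f(G)^k$. If $\chi(G)\ge N^{1-\delta}$, then for large $N$,

$$D\ge\frac12\left(\frac{N^{1-\delta}}{1+\ln N}\right)^k>n^{1-\varepsilon}.$$

Both bounds apply to the total order and to its triangle order. □

## 7 Conclusion and Future Work

Unless P = NP, the dimensionality of a total order cannot be approximated within $n^{1-\varepsilon}$ in either of the two spaces proposed in [5]. In Euclidean space the change is abrupt: an order that comes from the line can be realized on the line in polynomial time, while one that comes from the plane may force an efficient algorithm to use almost $n$ dimensions.

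Three questions remain.

* Our Euclidean reduction compares pairs with no common point. Does Theorem 2 hold for triangle orders?
* Our planar instances have a superpolynomial ratio between their largest and smallest distances. Does the theorem survive when this ratio is polynomially bounded?
* Can the bound $n^\varepsilon$ in Theorem 3 be replaced by a constant?
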